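# The Oracle Property of Exponential Power Mixture Regression for Every Shape Parameter

Claude

*Autonomous unpublished manuscript*

**Abstract:** Jiang, Liu, Zou and Huang proposed a doubly penalized likelihood that selects the components and covariates of a mixture of regressions with exponential power errors. Their theory concerns a local maximizer, shapes $p>1$ and a nonsingular Fisher information. We prove the oracle property for the global maximizer and all shapes $p>0$, with no information or differentiability assumption. We assume a fixed dimension, a fixed bound on the order, a compact parameter set, a light-tailed design with no mass on hyperplanes, and a suitably tuned weight penalty. A component with $p\le1$ must not share its regression vector with another component. The coefficients of a component converge at rate $n^{-1/2}$, $(n\log n)^{-1/2}$ or $n^{-1/(2p+1)}$ according as $p>1/2$, $p=1/2$ or $p<1/2$. In the last case the limit is the maximizer of a fractional Brownian field with drift. We also find the critical tuning exponent. With $\lambda_1=n^{-b}$, variable selection is consistent for $0<b<\min(p_*,1/2)$ and inconsistent for $b>\min(p_*,1/2)$, where $p_*$ is the smallest shape among components with a zero coefficient.

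**Keywords:** mixture of regressions; order selection; variable selection; exponential power distribution; cusp

## 1. Introduction

Fitting a finite mixture of linear regressions requires choosing the number of components and the covariates in each. Khalili and Chen [2] treated the second problem with the penalties of Fan and Li [3]. Huang, Peng and Zhang [4] treated the first, for Gaussian mixtures, with a logarithmic penalty on the weights. Yu and Wang [5] combined the two tasks for normal errors. Order selection for exponential power (EP) mixtures was studied in [6,7].

The closest work is that of Jiang, Liu, Zou and Huang [1], who combined both penalties with EP errors. Their Theorem 2 states sparsity and asymptotic normality for a $\sqrt n$-consistent local maximizer when all shapes exceed one. It assumes a positive definite Fisher information, which is impossible when the fitted mixture has a superfluous component. It also assumes dominated derivatives up to order three, which fails for shapes between one and two.

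More recent results also need some smoothness. Nguyen and Nguyen [8] obtain order consistency for Lipschitz component densities. Khalili, Liu, Nguyen and Ho [9] obtain variable selection for a global maximizer in an overfitted mixture. They require twice differentiable, strongly identifiable components and a tuning parameter of larger order than $(\log n/n)^{1/4}$. Yoshida and Yoshida [10] give general sufficient conditions for selection consistency in nonstandard models. An EP density with $p<1$ is not Lipschitz, and for $p\le1/2$ its location information is infinite. For a single unpenalized location parameter, such cusps are classical [11–13], and the rates and limits below extend those found there.

We analyze the global maximizer of the criterion of [1] for all shapes. The main difficulty is exact sparsity when $p<1$. The log-likelihood then has an infinite slope wherever a residual vanishes, so no penalty of finite slope dominates its derivative. We resolve this by counting near maximizers and then shifting the data. To our knowledge, this argument and the resulting tuning threshold $n^{-p+o(1)}$ for $p<1/2$ are new.

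Section 2 gives the model and the main theorems. Section 3 shows that the tuning exponent cannot be improved, and Section 4 lists what remains open. All proofs are in Appendix A.

## 2. Methodology

The EP density with shape $p>0$ and scale $\sigma>0$ is

$$f_p(r;0,\sigma)=\frac{p}{\Gamma(1/p)2^{1+1/p}\sigma}\exp\Big(-\frac12\Big|\frac r\sigma\Big|^p\Big).$$

For $x\in\mathbb R^d$, consider the model

$$f_\theta(y|x)=\sum_{j=1}^m\pi_jf_{p_j}(y-x^T\beta_j;0,\sigma_j).$$

Let $(X_i,Y_i)$, $i\le n$, be independent copies of $(X,Y)$ with conditional density $f_0=f_{\theta_0}$, and put $Q_n(\theta)=\sum_i\log f_\theta(Y_i|X_i)$. The criterion of [1] is

$$\tilde Q_n(\theta)=Q_n(\theta)-n\sum_{j=1}^m\sum_{t=1}^d\rho_{\lambda_1}(|\beta_{jt}|)-n\lambda_2\sum_{j=1}^m\log\{1+\rho_{\lambda_2}(\pi_j)/\epsilon\}.\tag{1}$$

Let $\hat\theta$ be any measurable global maximizer of (1). We use the following conditions.

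**(C1)** The integers $m$ and $d$ are fixed, and the weights range over the closed simplex. Each $\vartheta_j=(\beta_j,\sigma_j,p_j)$ ranges over $\mathcal K=\{\|\beta\|\le B\}\times[\sigma_-,\sigma_+]\times[p_-,p_+]$, where $\sigma_-,p_->0$. The true model has $m_0\le m$ components, with positive weights and distinct parameters $\vartheta_j^0$ interior to $\mathcal K$. If $p_j^0\le1$, then $\beta_j^0\ne\beta_k^0$ for all $k\ne j$.

**(C2)** $P(X^Tu=0)=0$ for every $u\neq0$, and $E\exp(\|X\|^{\gamma_0})<\infty$ for some $\gamma_0>0$.

**(C3)** The function $\rho_\lambda$ is concave and nondecreasing on $[0,\infty)$. It satisfies $\lambda t/2\le\rho_\lambda(t)\le\lambda t$ for $0\le t\le\lambda$, and it is constant on $[a_0\lambda,\infty)$ for a fixed $a_0\ge1$.

**(C4)** The positive sequences $\lambda_1,\lambda_2,\epsilon$ satisfy $\lambda_1\to0$, $n\lambda_2/\log n\to\infty$, $\epsilon\le\lambda_2^2$ and $\lambda_2\log(1+\lambda_2^2/\epsilon)\to0$.

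**Remark 1.** *Condition (C2) yields identifiability. It allows an intercept and Gaussian covariates, but not dummy covariates. Condition (C3) covers the SCAD, MCP and capped $\ell_1$ penalties. Condition (C4) quantifies the requirement in [1] that $\epsilon$ be small, and it weakens the condition $\sqrt n\lambda_2\to\infty$ used there. It holds for $\lambda_2=n^{-1/2}$ and $\epsilon=1/n$.*

For a model with $m_0$ components, let $\eta$ collect $\pi_1,\dots,\pi_{m_0-1}$ and all scales and shapes. Define

$$r_{nj}=\begin{cases}n^{-1/2},&p_j^0>1/2,\\ (n\log n)^{-1/2},&p_j^0=1/2,\\ n^{-1/(2p_j^0+1)},&p_j^0<1/2.\end{cases}$$

**Theorem 1.** *Under (C1)–(C4), exactly $m_0$ fitted weights are nonzero with probability tending to one. After relabelling,*

$$\|\hat\eta-\eta_0\|=O_p(n^{-1/2}),\qquad\|\hat\beta_j-\beta_j^0\|=O_p(r_{nj}),\quad j\le m_0.$$

Call component $j$ *regular* if $p_j^0>1/2$ and *irregular* otherwise. Let $\zeta$ collect $\eta$ and the coefficients of the regular components. Let $I$ be its Fisher information in the $m_0$-component model. Lemma A2 shows that $I$ is finite and positive definite. Write $\zeta_1$ and $I_1$ for the subvector and submatrix obtained by deleting the true zero coefficients.

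For an irregular component with $p=p_j^0$, define

$$V_j(u)=J_p\,E\{w_j(X)|X^Tu|^{2p+1}\},\qquad w_j(x)=\frac{\{\pi_j^0f_p(0;0,\sigma_j^0)\}^2}{4(\sigma_j^0)^{2p}f_0(x^T\beta_j^0|x)}.$$

Here $J_p=\int_{\mathbb R}(|r-1|^p-|r|^p)^2dr$ for $p<1/2$, and $J_{1/2}=1/4$. Let $W_j$ be the continuous centered Gaussian field with covariance $\{V_j(u)+V_j(v)-V_j(u-v)\}/2$. Let $\mathcal U_j$ be the space of vectors that vanish wherever $\beta_j^0$ does.

**Theorem 2.** *Assume (C1)–(C4). There is a constant $A$, depending only on the model and the true distribution, for which the following statements hold. Consider the condition*

$$\sqrt n\lambda_1\to\infty\ \text{ if }p_j^0>1/2,\qquad\lambda_1\ge n^{-p_j^0}(\log n)^A\ \text{ if }p_j^0\le1/2.\tag{2}$$

*(a) Sparsity: if (2) holds for component $j$, then $\hat\beta_j$ and $\beta_j^0$ have the same zero coordinates with probability tending to one.*

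*(b) Limit law: suppose that (2) holds for every component with a zero coefficient. Then*

$$\sqrt n(\hat\zeta_1-\zeta_1^0)\xrightarrow{D}N(0,I_1^{-1}),$$

*and for every irregular $j$,*

$$r_{nj}^{-1}(\hat\beta_j-\beta_j^0)\xrightarrow{D}\mathop{\rm argmax}_{u\in\mathcal U_j}\{W_j(u)-V_j(u)/2\}.$$

*The convergence is joint, the limits are independent, and each maximizer is almost surely unique.*

When $p_j^0=1/2$, the field $W_j$ is linear. The limit for the nonzero coefficients is then normal with covariance $4[E\{w_j(X)X_SX_S^T\}]^{-1}$, where $S$ is the support of $\beta_j^0$. When $p_j^0<1/2$, $W_j$ is a fractional Brownian field with Hurst index $p_j^0+1/2$.

## 3. Choice of the Tuning Parameters

Informally, the smallest nonzero residuals have order $1/n$, and each contributes a slope of order $n^{1-p}$ to the log-likelihood. For $p<1/2$ this exceeds the usual $\sqrt n$, and the penalty slope $n\lambda_1$ must overcome it. The next theorem makes this precise.

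**Theorem 3.** *Assume (C1)–(C4), and let $j\le m_0$.*

*(a) If $p_j^0\le1/2$ and $\lambda_1\le n^{-p_j^0-\gamma}$ for some $\gamma>0$, then with probability tending to one no coordinate of $\hat\beta_j$ is zero.*

*(b) If $p_j^0\ge1/2$, $\beta_j^0$ has a zero coordinate, and $\liminf n\lambda_1r_{nj}<\infty$, then the probability of recovering all zero coefficients of the model does not tend to one.*

Theorems 2 and 3 give the following corollary.

**Corollary 1.** *Assume (C1)–(C4) and that some true coefficient is zero. Let $p_*$ be the smallest shape among components with a zero coefficient.*

*(a) If $p_*>1/2$, variable selection is consistent if and only if $\sqrt n\lambda_1\to\infty$. If $p_*\le1/2$, this condition is not sufficient.*

*(b) For $\lambda_1=n^{-b}$, variable selection is consistent if $0<b<\min(p_*,1/2)$ and inconsistent if $b>\min(p_*,1/2)$.*

The shapes need not be known in order to satisfy (2). Any choice $\lambda_1=n^{-b}$ with $0<b<\min(p_-,1/2)$ does so.

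## 4. Discussion

Under (C1)–(C4) and (2), the global maximizer of (1) finds the order and the zero coefficients for every shape. An irregular component is estimated faster than $n^{-1/2}$, yet it needs a larger penalty to produce exact zeros.

For $p_*\le1/2$ we have determined the critical tuning sequence only up to a factor $n^{o(1)}$. Our results concern a fixed true parameter and deterministic tuning. They do not address data-driven tuning, or whether an EM algorithm reaches the global maximum.

## Appendix A

Let $\mu$ be the product of the law of $X$ and Lebesgue measure, and let $\|\cdot\|_\mu$ be the $L^2(\mu)$ norm. Put $h(\theta)=\|\sqrt{f_\theta}-\sqrt{f_0}\|_\mu$. Write $\phi_\vartheta=f_p(y-x^T\beta;0,\sigma)$, $\tau_j=\pi_j\phi_{\vartheta_j}/f_\theta$ and $L=n\lambda_1$. By (C3), $\rho_\lambda$ is $\lambda$-Lipschitz and bounded by $a_0\lambda^2$.

The positive constants $c,C$ may change from line to line and may depend on a radius $M$ introduced below. The symbol $\Lambda_n$ denotes a power of $\log n$. Its exponent may also change, but it depends neither on $M$ nor on the tuning. Inequalities are asserted for large $n$.

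With $\kappa=\min(p_-,1)$, the formula for $f_p$ gives, on $\mathcal K$,

$$|\log\phi_\vartheta-\log\phi_{\vartheta'}|\le C(1+\|x\|+|y|)^C\|\vartheta-\vartheta'\|^\kappa,\qquad\phi_\vartheta\le Ce^{-c(|y|-B\|x\|)_+^{p_-}}.\tag{A1}$$

The last envelope remains $\mu$-integrable when multiplied by any polynomial.

Choose a power $T_n$ of $\log n$ such that $P(\|X\|+|Y|>T_n)\le n^{-4}$. With probability tending to one,

$$\max_i(\|X_i\|+|Y_i|)\le T_n,\qquad\sup_{\|\beta\|\le B,\,|b|\le1}\#\{i:|Y_i-X_i^T\beta-b|\le1/n\}\le\frac{C\log n}{\log\log n}.\tag{A2}$$

For the second bound, replace $1/n$ by $2/n$ and take a grid of mesh $n^{-2}$. Each count is binomial with bounded mean, so it is at least $k$ with probability at most $C^k/k!$. A union bound gives (A2).

### A.1. Identifiability and the Local Likelihood

General identifiability results for elliptical mixtures are given in [14]. We prove the version needed here, which includes first derivatives.

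**Lemma A1.** *Let $(\mu_j,\sigma_j,p_j)$ be finitely many distinct triples, and let*

$$R_j(r)=a_j+b_j\,{\rm sgn}(r)|r|^{p_j-1}+c_j|r|^{p_j}+e_j|r|^{p_j}\log|r|.$$

*Suppose that $\sum_jR_j(y-\mu_j)f_{p_j}(y-\mu_j;0,\sigma_j)=0$ almost everywhere. Assume either that (i) all $R_j$ are constant, or that (ii) no component with $p_j\le1$ shares its location. Then all $R_j$ vanish.*

**Proof.** Discard the vanishing $R_j$, and put $k_j=1/(2\sigma_j^{p_j})$. The sum of the terms with a given location extends smoothly across that location, because all other terms are smooth there. In an expansion of a smooth function in powers of $|r|$, only even integer exponents can occur.

In case (i), suppose that the smallest shape $q$ at some location satisfies $q\le1$. If $l$ is prime and $lq=l'p'$ with $p'>q$ and $l'$ an integer, then $l$ is the reduced numerator of $p'/q$. Hence, for all large primes $l$, the number $lq$ is not an integer multiple of 2 or of any larger shape. The coefficient of $|r|^{lq}$ therefore gives $\sum a_jf_q(0;0,\sigma_j)k_j^l=0$, summed over the components with this location and shape. Their $k_j$ are distinct, so letting $l\to\infty$ gives a contradiction.

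In case (ii), let $p_j\le1$. Continuity at $\mu_j$ forces $b_j=0$, and Lipschitz continuity then forces $e_j=0$. The coefficient of $|r|^{lp_j}$ is now a nonzero multiple of $c_jl-a_jk_j$. It must vanish for infinitely many $l$, so $a_j=c_j=0$.

In both cases only shapes above one remain. Select the smallest shape, then the largest scale, then the largest location. As $y\to\infty$, the ratio of any other density to this one decays faster than every power of $y$. The selected $|R_j|$ is eventually bounded below, and the others grow polynomially. This is a contradiction. □

By (C2), distinct regression vectors give distinct locations for almost every $x$. Case (i) therefore shows that $f_\theta$ determines the mixing measure $\sum_j\pi_j\delta_{\vartheta_j}$.

For the next two lemmas, $\theta$ has $m_0$ components. For small $\delta>0$, let $t_j(\delta)$ equal $\delta$, $\delta/\sqrt{2\log(1/\delta)}$ or $\delta^{2/(2p_j^0+1)}$ according as $p_j^0$ is greater than, equal to or less than $1/2$. Thus $t_j(n^{-1/2})=r_{nj}$ and $\delta^2\le t_j(\delta)\le\delta$. Let $D_\delta$ be the diagonal matrix that multiplies the $\eta$-block by $\delta$ and the $\beta_j$-block by $t_j(\delta)$. Define

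$$g_{\delta,u}=\frac2\delta\big(\sqrt{f_{\theta_0+D_\delta u}}-\sqrt{f_0}\big),\qquad\Sigma(u,v)=u_\zeta^TIv_\zeta+\sum_{j\ \rm irregular}\frac{V_j(u_j)+V_j(v_j)-V_j(u_j-v_j)}2.$$

**Lemma A2.** *Fix $M$, and let $\delta\to0$.*

*(i) For $\|u\|\le M$ and $0<s\le1$, $\big\|\sup_{\|v-u\|\le s}|g_{\delta,v}-g_{\delta,u}|\big\|_\mu\le C\sqrt s$.*

*(ii) The measures $\sup_{\|u\|\le M}g_{\delta,u}^2\,d\mu$ have bounded mass and are tight.*

*(iii) $\int g_{\delta,u}g_{\delta,v}\,d\mu\to\Sigma(u,v)$, and $0<\Sigma(u,u)<\infty$ for $u\ne0$.*

**Proof.** Let $\psi=f_p(\cdot;0,\sigma)^{1/2}$, so that $|\psi'(r)|\le C|r|^{p-1}e^{-c|r|^p}$. Put $\omega_p^2(t)=t^2\int_t^2r^{2p-2}dr$. For $0<t\le1$ and $k\ge0$,

$$\int\sup_{|a|\le kt}|\psi(r-a)-\psi(r)|^2dr\le C(1+k)^2\omega_p^2(t).\tag{A3}$$

For $k=1$, bound the difference by $Ct^p$ on $|r|\le2t$ and use the derivative elsewhere. The general case follows by dividing a shift into steps of length at most $t$.

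The definition of $\omega_p$ gives

$$\omega_p(st)\le C\sqrt s\,\omega_p(t),\qquad\omega_p(t)\le(2/t)^{|p-p'|}\omega_{p'}(t),\qquad\omega_{p_j^0}(t_j(\delta))\le C\delta.$$

Hence $\omega_{p_j}(st_j(\delta))\le C\sqrt s\,\delta$ whenever $|p_j-p_j^0|\le M\delta$.

Now $\sqrt{f_\theta}$ is the Euclidean norm of the vector with entries $a_j(\theta)=(\pi_j\phi_{\vartheta_j})^{1/2}$. Near $\theta_0$, the derivatives $\partial_\eta a_j$ are continuous and have a common square integrable envelope. Change first the coefficients, using (A3) with $k=\|x\|$, and then $\eta$. This proves (i) and the mass bound in (ii). For tightness, use (A3) when $\|x\|$ is large. When $x$ is bounded and $|y|$ is large, use the bound on $\psi'$.

For (iii), put $\theta=\theta_0+D_\delta u$ and $r_j=y-x^T\beta_j^0$, and let $\psi_j$ be $\psi$ at $(\sigma_j^0,p_j^0)$. Then

$$g_{\delta,u}=\sum_j\frac{a_j(\theta)+a_j(\theta_0)}{\sqrt{f_\theta}+\sqrt{f_0}}\,(F_j+H_j),\qquad H_j=\frac{2\sqrt{\pi_j^0}}\delta\{\psi_j(r_j-t_j(\delta)x^Tu_j)-\psi_j(r_j)\},$$

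where $F_j$ is $2/\delta$ times the change in $a_j$ due to $\eta$. The ratio lies in $[0,1]$ and converges to $(\tau_j^0)^{1/2}$ uniformly on compact sets. Each $F_j$ converges in $L^2(\mu)$ by domination. So does $H_j$ for regular $j$, because $\psi_j'\in L^2$. Writing $S_\zeta$ for the score of $\zeta$ and using tightness, we obtain

$$g_{\delta,u}=u_\zeta^TS_\zeta\sqrt{f_0}+\sum_{j\ \rm irregular}(\tau_j^0)^{1/2}H_j+o(1)\quad\text{in }L^2(\mu).\tag{A4}$$

Fix $x$ and an irregular $j$, and put $p=p_j^0$ and $t=t_j(\delta)$. Since $t=o(\delta)$, the measure $H_j^2dy$ concentrates at $r_j=0$. As $r\to0$, we have $\psi_j'(r)\sim-\psi_j(0)\{4(\sigma_j^0)^p\}^{-1}\frac d{dr}|r|^p$. It follows that

$$\int\tau_j^0H_j^2\,dy\to J_pw_j(x)|x^Tu_j|^{2p+1}.$$

For $p<1/2$, substitute $r=tz$ and use the dominating function $C(1+|z|)^{2p-2}$. For $p=1/2$, the region $|r|\le Ct$ is negligible. The rest is evaluated by $\delta^{-2}t^2\int_{Ct<|r|<b}(4|r|)^{-1}dr\to1/4$, valid for each fixed $b>0$.

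The difference of the functions $H_j$ for $u$ and $v$ is a translate, by $o(1)$, of the function for $u-v$. Polarization therefore gives the covariance of each irregular term. Different irregular terms concentrate at different points for almost every $x$. They are thus asymptotically orthogonal to each other and to the first term of (A4). Dominated convergence in $x$, justified by (A3), gives the limit $\Sigma$.

Finally, $V_j(u)>0$ for $u\ne0$ by (C2). If $u_\zeta^TS_\zeta=0$ almost everywhere, Lemma A1(ii) applies for almost every $x$. The coefficients $e_j,c_j,a_j$ show in turn that the shape, scale and weight coordinates of $u_\zeta$ vanish. The coefficients $b_j$ give $X^Tu_j=0$ almost surely, so $u_j=0$. Thus $I$ is positive definite. □

Write $D=D_{n^{-1/2}}$ and $N_M=\{\theta_0+Du:\|u\|\le M\}$. On $N_M$, both $h(\theta)$ and $\|\theta-\theta_0\|$ are $O(n^{-1/2})$. In particular $n^{|p_j-p_j^0|}\to1$, which we use freely.

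**Lemma A3.** *The process $\mathbb L_n(u)=Q_n(\theta_0+Du)-Q_n(\theta_0)$ converges weakly, uniformly on compact sets, to $\mathbb L(u)=\mathbb G(u)-\Sigma(u,u)/2$. Here $\mathbb G$ is a continuous centered Gaussian process with covariance $\Sigma$.*

**Proof.** Put $\xi_u=g_{n^{-1/2},u}/\sqrt{f_0}$, so that the likelihood ratio of one observation is $\{1+\xi_u/(2\sqrt n)\}^2$. The function $n^{-1/2}\sup_{\|u\|\le M}|\xi_u|$ tends to zero uniformly on compact sets. By Lemma A2(ii), the envelope of the $\xi_u$ therefore satisfies the Lindeberg condition. Uniformly in $\|u\|\le M$,

$$\mathbb L_n(u)=\frac1{\sqrt n}\sum_i\xi_u(X_i,Y_i)-\frac{1+o_p(1)}{4n}\sum_i\xi_u^2(X_i,Y_i).$$

Also $\sqrt nE\xi_u=-E\xi_u^2/4$.

By Lemma A2(i), the class is covered by $(C/s)^C$ brackets of $L^2$ size $s$. The weak law for these brackets gives $n^{-1}\sum_i\xi_u^2\to\Sigma(u,u)$ uniformly in probability. For the centered first sum, apply the central limit theorem for changing classes [15, Theorem 19.28]. It requires a Lindeberg envelope with bounded second moment, $L^2$ equicontinuity, bracketing integrals that vanish at zero uniformly in $n$, and convergent covariances. All of these have been verified. □

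### A.2. Proof of Theorem 1

*Step 1: a global bound.* We use the bracketing argument of [16]. By (A1), the $m$-component densities are covered by $n^C$ brackets of $L^1(\mu)$ size $1/n$. For an upper bracket $\bar f$,

$$E\prod_i\{\bar f(Y_i|X_i)/f_0(Y_i|X_i)\}^{1/2}\le\exp\big\{1/2-n\|\sqrt{\bar f}-\sqrt{f_0}\|_\mu^2/2\big\}.$$

By Markov's inequality and a union bound, with probability tending to one,

$$Q_n(\theta)-Q_n(\theta_0)\le C\log n-nh^2(\theta)/2\quad\text{for all }\theta.\tag{A5}$$

*Step 2: the extra weights are small.* Complete $\theta_0$ with components having zero weights and zero coefficients. Its penalty is $o(n)$ by (C4), so (A5) gives $h(\hat\theta)=o_p(1)$. By compactness and identifiability, the fitted mixing measure converges weakly, in probability, to the true one. We may therefore relabel so that, for $j\le m_0$, $\hat\vartheta_j\to\vartheta_j^0$ in probability and $\hat\pi_j\ge\pi_j^0/(2m)$ with probability tending to one.

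The penalties are constant away from zero, so these $m_0$ components pay at least the whole penalty of $\theta_0$. Moreover, (C3) and $\epsilon\le\lambda_2^2$ give

$$\lambda_2\log\{1+\rho_{\lambda_2}(\pi)/\epsilon\}\ge\min(\pi,\lambda_2)/3.$$

Consequently,

$$0\le\frac n3\sum_{k>m_0}\min(\hat\pi_k,\lambda_2)\le Q_n(\hat\theta)-Q_n(\theta_0)\le C\log n-nh^2(\hat\theta)/2.\tag{A6}$$

Since $n\lambda_2/\log n\to\infty$, every extra weight is below $\lambda_2$. Both $\bar\pi=\sum_{k>m_0}\hat\pi_k$ and $h^2(\hat\theta)$ are $O_p(\log n/n)$.

*Step 3: an inverse bound.* By Lemma A2(i) and (iii), $\inf_{\|u\|=1}\|g_{\delta,u}\|_\mu\ge c$ for all $\delta\le\delta_0$, with $\delta_0$ small. Let $U=\{\theta_0+D_{\delta_0}u:\|u\|\le1\}$. Every $\theta\in U\setminus\{\theta_0\}$ equals $\theta_0+D_\delta u$ for some $\delta\le\delta_0$ and some unit vector $u$. In this representation,

$$\delta\le Ch(\theta).\tag{A7}$$

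*Step 4: the extra weights vanish.* Let $\tilde\theta$ be obtained by deleting the extra weights and renormalizing. Then $f_{\hat\theta}=(1-\bar\pi)f_{\tilde\theta}+\bar\pi f^*$ for a mixture $f^*$. Also $\tilde\theta\to\theta_0$ in probability and $h(\tilde\theta)\le h(\hat\theta)+\sqrt{2\bar\pi}$. Hence (A7) gives $\|\tilde\theta-\theta_0\|=O_p(\sqrt{\log n/n})$. By (A1) and (A2), $f_{\tilde\theta}/f_0=1+o_p(1)$ uniformly over the sample.

The family $\{\phi_\vartheta/f_0:\vartheta\in\mathcal K\}$ is continuous in $\vartheta$ and has an integrable envelope. Its sample means therefore converge uniformly to one. It follows that

$$Q_n(\hat\theta)-Q_n(\tilde\theta)\le\bar\pi\sum_i\Big\{\frac{f^*(Y_i|X_i)}{f_{\tilde\theta}(Y_i|X_i)}-1\Big\}=\bar\pi\,o_p(n).$$

The deletion lowers the penalty by at least $n\bar\pi/3$. Thus $\bar\pi=0$ with probability tending to one.

*Step 5: the rates.* By (A7) and Lemma A2(i), each set $\{f_\theta:\theta\in U,\ h(\theta)\le\varrho\}$ is covered by $(C/s)^C$ brackets of Hellinger size $s\varrho$, for $0<s\le1$. Under this entropy bound, any estimator in the class whose likelihood is at least that of $f_0$ has Hellinger error $O_p(n^{-1/2})$ [17, Theorems 3.4.1 and 3.4.4]. By (A6), this applies to $\hat\theta$. Now (A7) gives $D^{-1}(\hat\theta-\theta_0)=O_p(1)$. □

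### A.3. Two Lemmas for Sparsity

From now on, $\tilde Q_n$ is restricted to models with $m_0$ components. We fix $M$ and $j$, and put $p=p_j^0$.

**Lemma A4.** *Let $\beta_{jt}^0=0$. For $\theta\in N_M$, let $\theta'$ be obtained by setting $\beta_{jt}$ to zero. With probability tending to one,*

$$|Q_n(\theta)-Q_n(\theta')|\le\Gamma_n|\beta_{jt}|+\Lambda_n|\beta_{jt}|^{\min(p_j,1)}\quad\text{for all }\theta\in N_M.$$

*Here $\Gamma_n=O_p(\sqrt n)$ if $p>1/2$, and $\Gamma_n=O_p(n^{1-p}\Lambda_n)$ if $p\le1/2$.*

**Proof.** The segment from $\theta'$ to $\theta$ lies in $N_M$. Along it, $\log f_\theta$ is absolutely continuous with derivative

$$s_\theta=x_t\tau_j\frac{p_j}{2\sigma_j^{p_j}}{\rm sgn}(r)|r|^{p_j-1},\qquad r=y-x^T\beta_j.$$

Let $\chi:\mathbb R\to[0,1]$ be even and Lipschitz, equal to zero on $[-1,1]$ and to one outside $[-2,2]$. Put $\bar s_\theta=s_\theta\chi(nr)$.

First consider $s_\theta-\bar s_\theta$. On a segment of length $l\le1/n$, it is nonzero for at most $\Lambda_n$ observations, by (A2). Each contributes at most $C(T_nl)^{\min(p_j,1)}$ to the integral. Subdividing longer segments bounds the total contribution by

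$$\Lambda_n\{|\beta_{jt}|^{\min(p_j,1)}+n^{(1-p)_+}|\beta_{jt}|\}.$$

It remains to show that $\sup_{N_M}|\sum_i\bar s_\theta(X_i,Y_i)|$ has the order stated for $\Gamma_n$. Under both $f_0$ and $f_\theta$, the second moment of $\bar s_\theta$ is at most $C(1+\int_{1/n}^1r^{2p_j-2}dr)\le v_n^2$. Here $v_n=C$ for $p>1/2$, and $v_n=Cn^{1/2-p}\sqrt{\log n}$ otherwise. By oddness, $\int\bar s_\theta f_\theta\,d\mu=0$. The Cauchy–Schwarz inequality gives

$$n|E\bar s_\theta|\le2nh(\theta)v_n\le C\sqrt n\,v_n.$$

Now truncate to $\|x\|+|y|\le T_n$, which changes the mean by at most $v_nn^{-2}$. The truncated functions are bounded by $\Lambda_nn^{(1-p)_+}$. By (A1), they are $\kappa$-Hölder in $\theta$ with constant $n^C$. Bernstein's inequality on a grid of polynomial size bounds their centered sums uniformly by

$$O_p(v_n\sqrt{n\log n}+\Lambda_nn^{(1-p)_+}).\tag{A8}$$

This proves the lemma for $p\le1/2$.

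For $p>1/2$, apply the same argument to the truncated differences $\bar s_\theta-\bar s_{\theta_0}$. Where $|y-x^T\beta_j^0|>n^{-\kappa/8}$, they are at most $\Lambda_nn^{-\kappa/4}$, by (A1). On the complement, their second moment is at most $Cn^{-\kappa(2p-1)/8}$. Thus (A8) holds for the differences with $n^{-c}$ in place of $v_n$, and it is $o_p(\sqrt n)$. Finally, $\sum_i\bar s_{\theta_0}(X_i,Y_i)=O_p(\sqrt n)$ by Chebyshev's inequality. □

Call $\theta\in N_M$ a *near maximizer on $N_M$* if $\tilde Q_n(\theta)\ge\max_{N_M}\tilde Q_n-n^{-p}$. Divide $\mathbb R^d$ into cubes of side $1/n$. Call a cube *occupied* if it contains the vector $\beta_j$ of a near maximizer. The next proof is a local modification argument of the kind used in percolation theory.

**Lemma A5.** *If $p<1$, the number of occupied cubes is $O_p\{(\log n)^d\}$.*

**Proof.** By (C1) and (C2), the support of $X$ contains $d$ linearly independent points outside the hyperplanes $x^T(\beta_j^0-\beta_k^0)=0$, $k\ne j$. Take small disjoint balls $B_1,\dots,B_d$ around them. For any $x_l\in B_l$,

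$$\max_l|x_l^Tu|\ge c\|u\|,\qquad|x_l^T(\beta_j^0-\beta_k^0)|\ge c\quad(k\ne j).\tag{A9}$$

Put $b_n=n^{-1/2}\log n$. Fix a cube that meets the projection of $N_M$, and let $\beta^\circ$ be its center. Call $(x,y)$ *far* if $b_n\le y-x^T\beta_j^0\le2b_n$, and *close* if $|y-x^T\beta^\circ|\le1/n$.

*Step 1: moving $d$ responses locates the maximizer.* Suppose that a near maximizer $\theta^*$ occupies the cube. Take a far observation $(x,y)$ with $x\in B_l$, and replace it by any close observation $(x,y')$. The criterion changes by $\Delta(\theta)=\log f_\theta(y'|x)-\log f_\theta(y|x)$.

Write $\log f_\theta(y|x)=\Phi(\theta,y,|y-x^T\beta_j|^{p_j})$, where

$$\Phi(\theta,y,z)=\log\Big\{\pi_jf_{p_j}(0;0,\sigma_j)e^{-z/(2\sigma_j^{p_j})}+\sum_{k\ne j}\pi_k\phi_{\vartheta_k}\Big\}.$$

Let $(\theta,y,z)$ range near $(\theta_0,x^T\beta_j^0,0)$. By (A9), $\Phi$ then has bounded derivatives up to order two, and $\partial_z\Phi\le-c$. These bounds are uniform in $x\in B_l$.

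For $\theta\in N_M$, let $z$ and $z'$ be the third arguments of $\Phi$ at $y$ and $y'$. Let $z_*$ and $z_*'$ be the corresponding values for $\theta^*$, and put $u=\beta_j-\beta_j^*$. Then

$$z'\ge c|x^Tu|^p-Cn^{-p},\qquad z_*'\le Cn^{-p},\qquad z_*\le Cb_n^p.$$

Since $\|u\|=o(b_n)$ and $p<1$, we also have

$$|z-z_*|\le Cb_n^{p-1}\|u\|+Cb_n^pn^{-1/2}\log n=o(1)\|u\|^p+o(n^{-p}).$$

The bound on second derivatives gives

$$|\Phi(\theta,y',0)-\Phi(\theta^*,y',0)-\Phi(\theta,y,z_*)+\Phi(\theta^*,y,z_*)|\le Cn^{-1/2}b_n^p=o(n^{-p}).$$

Together these imply

$$\Delta(\theta)-\Delta(\theta^*)\le-c|x^Tu|^p+o(1)\|u\|^p+Cn^{-p}.$$

Make one such replacement for each $l\le d$. By (A9) and the near maximality of $\theta^*$, the new criterion satisfies

$$\tilde Q_n^{\rm new}(\theta)-\tilde Q_n^{\rm new}(\theta^*)\le-c\|u\|^p+Cn^{-p}.$$

Hence the new sample lies in the event $\mathcal F(\beta^\circ)$ that every maximizer on $N_M$ has $\|\beta_j-\beta^\circ\|\le C/n$. Any sample lies in at most $C$ of these events.

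*Step 2: counting.* Let $Z$ be the number of tuples $(i_1,\dots,i_d)$ of far observations with $X_{i_l}\in B_l$. Define $Z(\beta^\circ)$ in the same way with close observations. Given $X=x\in B_l$, an observation is far with probability at most $Cb_n$ and close with probability at least $c/n$.

For each tuple, condition on everything except its $d$ responses. If some far values of these responses make the cube occupied, then all close values give $\mathcal F(\beta^\circ)$, by Step 1. Therefore

$$E[Z\,1\{\text{the cube is occupied}\}]\le C(nb_n)^dE[Z(\beta^\circ)1_{\mathcal F(\beta^\circ)}].$$

Summing over cubes gives

$$E[Z\cdot\#\{\text{occupied cubes}\}]\le C(nb_n)^dE\max_{\beta^\circ}Z(\beta^\circ)\le C(nb_n)^d(\log n)^d.$$

The last inequality holds because there are polynomially many cubes, and each $Z(\beta^\circ)$ is a product of $d$ binomial counts with bounded means. Finally, $Z$ is a product of $d$ binomial counts with means at least $cnb_n\to\infty$. Thus $Z\ge c(nb_n)^d$ with probability tending to one, and Markov's inequality completes the proof. □

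### A.4. Proof of Theorem 2

**Part (a).** Nonzero coefficients are retained by Theorem 1. Fix $t$ with $\beta_{jt}^0=0$. By Theorem 1, it suffices to show that $P(\hat\theta\in N_M,\ \hat\beta_{jt}\ne0)\to0$ for each $M$.

*Step 1: a false coefficient is very small.* Put $v=\hat\beta_{jt}$. On $N_M$, (2) gives $|v|\le\lambda_1$, so this coefficient pays a penalty of at least $L|v|/2$. For large $A$, (2) also gives $\Gamma_n=o_p(L)$. By Lemma A4 and maximality, with probability tending to one,

$$L|v|/4\le\Lambda_n|v|^{\min(\hat p_j,1)}.$$

We keep this $\Lambda_n$ fixed from now on. If $v\ne0$, then $\hat p_j<1$ and $|v|\le(4\Lambda_n/L)^{1/(1-\hat p_j)}$. This settles the case $p>1$. For $p\le1$ it gives $|v|\le\delta_n$, where

$$\delta_n=2(4\Lambda_n/L)^{1/(1-p)}\quad(p<1),\qquad\delta_n=n^{-d-3}\quad(p=1).$$

*Step 2: a false coefficient occurs at a vertex.* Call $\beta$ a *vertex* if it solves $d$ linearly independent equations chosen from

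$$X_i^T\beta=Y_i\quad(i\le n),\qquad\beta_s=0\quad(s\ne t).$$

Suppose that $v\ne0$, $\hat p_j<1$ and $\hat\beta_j$ is not a vertex. Then some direction $e\ne0$ preserves all zero residuals and all zero coordinates of $\hat\beta_j$.

Along this direction the negative penalty is locally convex, by (C3). For each $i$ with $X_i^Te\ne0$, the residual is nonzero, so $-|Y_i-X_i^T\beta_j|^{\hat p_j}$ is locally strictly convex. The $i$-th log-likelihood term is a strictly increasing convex function of this quantity. At least one such $i$ exists almost surely, because the $X_i$ span $\mathbb R^d$. The criterion is thus locally strictly convex along $e$, contradicting maximality.

Let $\mathcal B$ be the set of samples for which some $\theta\in N_M$ maximizes $\tilde Q_n$ over $N_{3M}$, with $\beta_j$ a vertex and $|\beta_{jt}|\le\delta_n$. It remains to prove that $P(\mathcal B)\to0$.

*Step 3: few vertices are nearly optimal.* Let $\nu_n$ count the vertices that occur as $\beta_j$ for a near maximizer on $N_{2M}$. If $p=1$, use $\nu_n\le(n+d)^d$ and put $k_n=n^{d+1}$.

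If $p<1$, (A2) shows that the number of data hyperplanes meeting any one cube is at most a power of $\log n$. The same is therefore true of the number of vertices in it. By Lemma A5, $\nu_n$ is bounded in probability by a fixed power of $\log n$. Put

$$k_n=\Big\lfloor\frac{n^{-p}}{6mL\delta_n}\Big\rfloor=\Big\lfloor c\,\Lambda_n^{-1/(1-p)}(n^p\lambda_1)^{p/(1-p)}\Big\rfloor.$$

For $1/2<p<1$, this grows at least like a power of $n$. For $p\le1/2$, it exceeds any prescribed power of $\log n$ once $A$ is large.

In all cases $\nu_n/k_n\to0$ in probability. The numbers $a_k=3k\delta_n$, $1\le k\le k_n$, satisfy

$$a_k\le1/n,\qquad2mLa_k\le n^{-p}.\tag{A10}$$

*Step 4: shifting the data.* Let $\mathcal D_k$ be the sample $(X_i,Y_i-a_kX_{it})_{i\le n}$. Let $\iota$ be the parameter direction that adds one to coordinate $t$ of every regression vector. The sample $\mathcal D_k$ has true parameter $\theta_0-a_k\iota$. By (A10), $\|D^{-1}a_k\iota\|\to0$ uniformly in $k$. Lemma A2(i) gives $\sqrt n\,h(\theta_0-a_k\iota)\to0$, so the law of $\mathcal D_k$ approaches that of the original sample in total variation. Thus

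$$\min_kP(\mathcal D_k\in\mathcal B)\ge P(\mathcal B)-o(1).\tag{A11}$$

The log-likelihood of $\mathcal D_k$ at $\theta$ equals that of the original sample at $\theta+a_k\iota$. The penalties at these two parameters differ by at most $mLa_k$. Also $N_M+a_k\iota\subset N_{2M}$ and $N_{2M}-a_k\iota\subset N_{3M}$.

Suppose that $\theta$ witnesses $\mathcal D_k\in\mathcal B$. By these facts and (A10), $\theta+a_k\iota$ is a near maximizer on $N_{2M}$ for the original sample. Its $j$-th regression vector is a vertex of that sample, with coordinate $t$ in $[a_k-\delta_n,a_k+\delta_n]$. These intervals are disjoint, so

$$\frac1{k_n}\sum_{k=1}^{k_n}1\{\mathcal D_k\in\mathcal B\}\le\min(1,\nu_n/k_n).$$

The expectation of the right side tends to zero. By (A11), $P(\mathcal B)\to0$, which proves (a).

**Part (b).** Let $\mathcal U$ be the space of local parameters $u$ that vanish at the true zero coefficients. By Theorem 1 and part (a), $\hat u_n=D^{-1}(\hat\theta-\theta_0)$ is tight and lies in $\mathcal U$ with probability tending to one. The penalty is constant for $u\in\mathcal U$ as long as $Du$ stays in a small fixed neighborhood of zero. Hence $\hat u_n$ maximizes $\mathbb L_n$ over that set.

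The limit $\mathbb L$ is a sum of independent blocks. On $\mathcal U$, the regular block is $u^TG-u^TI_1u/2$ with $G\sim N(0,I_1)$, and it is maximized at $I_1^{-1}G$. Each irregular block is $W_j-V_j/2$. With $H=p_j^0+1/2$, homogeneity gives

$$V_j(u)\ge c\|u\|^{2H},\qquad E\sup_{\|u\|\le2^k}|W_j(u)|=C2^{kH}.$$

By Markov's inequality and the Borel–Cantelli lemma, the block tends to $-\infty$ at infinity, so it has a maximizer. A continuous Gaussian process on $\mathbb R^k$ whose increments have positive variance almost surely has at most one maximizer [18, Lemma 2.6].

Tight maximizers of processes that converge uniformly on compact sets converge to the unique maximizer of the continuous limit [17, Theorem 3.2.2]. Lemma A3 therefore proves (b). □

### A.5. Proof of Theorem 3

**Part (a).** By (C2) and compactness, uniformly over $\|\beta\|\le B$ and unit vectors $e$,

$$P\{\|X\|\le C,\ |X^Te|\ge2c,\ |Y-X^T\beta|\le(\log n)^2/n\}\ge c(\log n)^2/n.$$

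Take a union bound over a grid of polynomial size. With probability tending to one, every pair $(\beta,e)$ admits an index $i$ with

$$|X_i^Te|\ge c,\qquad|Y_i-X_i^T\beta|\le2(\log n)^2/n.\tag{A12}$$

Suppose that $\hat\beta_j$ has a zero coordinate. Since $Y$ has a conditional density, almost surely no vector with a zero coordinate fits $d$ observations exactly. Hence some unit vector $e$ is orthogonal to every $X_i$ whose residual $r_i=Y_i-X_i^T\hat\beta_j$ is zero.

Put $q=\hat p_j=p+o_p(1)$, and let $\hat\tau_i$ be the value of $\tau_j$ at $\hat\theta$ for observation $i$. For the observations with $X_i^Te\ne0$, define

$$z_i=|r_i/X_i^Te|>0,\qquad c_i=\hat\tau_i|X_i^Te|^q,$$

and order them so that $z_1\le z_2\le\cdots$. Compare $\hat\beta_j$ with $\hat\beta_j\pm\alpha e$, and add the two inequalities. Using $\log(1-\tau+\tau e^s)\ge\tau s$ and the Lipschitz property of the penalty, we obtain, for small $\alpha>0$,

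$$\sum_ic_i\{2z_i^q-|z_i-\alpha|^q-(z_i+\alpha)^q\}\le CL\alpha.\tag{A13}$$

By concavity, the expression in braces is nonnegative for $z_i\ge\alpha$ and at least $-2\alpha^q$ for $z_i<\alpha$. For $z_i=\alpha$ it equals $(2-2^q)\alpha^q$.

Let $k$ be the first index with $|X_k^Te|\ge(\log n)^{-3}$. By (A12), $z_k\le C(\log n)^2/n$. All earlier indices have $|r_i|\le1/n$, so (A2) gives $k=o(\log n)$. Taking $\alpha=z_l$ in (A13) yields

$$c_l\le CLz_k^{1-q}+C\sum_{i<l}c_i,\qquad l\le k.$$

By induction, $c_k\le C^kLz_k^{1-q}\le n^{-\gamma+o_p(1)}$. On the other hand, $|r_k|\le z_kT_n\to0$, so $\hat\tau_k\ge c$ and $c_k\ge c(\log n)^{-3}$. These bounds are incompatible with probability tending to one, which proves (a).

**Part (b).** We use a local limit argument in the manner of Knight and Fu [19]. Suppose that all zeros are recovered with probability tending to one, and pass to a subsequence on which $Lr_{nj}\le C$. The proof of Theorem 2(b) then gives $(\hat u_n,\mathbb L_n)\to(\hat u,\mathbb L)$ in distribution, where $\hat u$ maximizes $\mathbb L$ over $\mathcal U$.

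Let $e$ be the coordinate vector of a zero coefficient of component $j$. Maximality of $\hat\theta$ gives $\mathbb L_n(\hat u_n+e)-\mathbb L_n(\hat u_n)\le Lr_{nj}$. Hence $\mathbb L(\hat u+e)-\mathbb L(\hat u)\le C$ almost surely.

Since $p_j^0\ge1/2$, the block of $\mathbb L$ containing this coordinate has the form $u^TG-u^T\Omega u/2$, with $G\sim N(0,\Omega)$ and $\Omega$ positive definite. Within this block, the difference equals $e^TG-e^T\Omega\hat u-e^T\Omega e/2$, and $\hat u$ is a linear function of the other coordinates of $G$. The difference is therefore a nondegenerate normal variable, which cannot be bounded above. This contradiction proves (b). □

## References

1. Jiang, Y.; Liu, J.; Zou, H.; Huang, X. Model selection for exponential power mixture regression models. *Entropy* **2024**, *26*, 422.
2. Khalili, A.; Chen, J. Variable selection in finite mixture of regression models. *J. Am. Stat. Assoc.* **2007**, *102*, 1025–1038.
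3. Fan, J.; Li, R. Variable selection via nonconcave penalized likelihood and its oracle properties. *J. Am. Stat. Assoc.* **2001**, *96*, 1348–1360.
4. Huang, T.; Peng, H.; Zhang, K. Model selection for Gaussian mixture models. *Stat. Sin.* **2017**, *27*, 147–169.
5. Yu, C.; Wang, X. A new model selection procedure for finite mixture regression models. *Commun. Stat. Theory Methods* **2020**, *49*, 4347–4366.
6. Wang, X.; Feng, Z. Component selection for exponential power mixture models. *J. Appl. Stat.* **2023**, *50*, 291–314.
7. Chen, X.; Feng, Z.; Peng, H. Estimation and order selection for multivariate exponential power mixture models. *J. Multivar. Anal.* **2023**, *195*, 105140.
8. Nguyen, H.D.; Nguyen, T. Modifications of the BIC for order selection in finite mixture models. *arXiv* **2025**, arXiv:2506.20124.
9. Khalili, A.; Liu, P.; Nguyen, H.; Ho, N. Joint estimation and feature selection in overspecified finite mixture of regressions. *arXiv* **2026**, arXiv:2610.22851.
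10. Yoshida, J.; Yoshida, N. Quasi-maximum likelihood estimation and penalized estimation under non-standard conditions. *arXiv* **2022**, arXiv:2211.13871.
11. Daniels, H.E. The asymptotic efficiency of a maximum likelihood estimator. *Proc. Fourth Berkeley Symp. Math. Stat. Probab.* **1961**, *1*, 151–163.
12. Prakasa Rao, B.L.S. Estimation of the location of the cusp of a continuous density. *Ann. Math. Stat.* **1968**, *39*, 76–87.
13. Ibragimov, I.A.; Has'minskii, R.Z. *Statistical Estimation: Asymptotic Theory*; Springer: New York, NY, USA, 1981.
14. Holzmann, H.; Munk, A.; Gneiting, T. Identifiability of finite mixtures of elliptical distributions. *Scand. J. Stat.* **2006**, *33*, 753–763.
15. van der Vaart, A.W. *Asymptotic Statistics*; Cambridge University Press: Cambridge, UK, 1998.
16. Wong, W.H.; Shen, X. Probability inequalities for likelihood ratios and convergence rates of sieve MLEs. *Ann. Stat.* **1995**, *23*, 339–362.
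17. van der Vaart, A.W.; Wellner, J.A. *Weak Convergence and Empirical Processes*; Springer: New York, NY, USA, 1996.
18. Kim, J.; Pollard, D. Cube root asymptotics. *Ann. Stat.* **1990**, *18*, 191–219.
19. Knight, K.; Fu, W. Asymptotics for lasso-type estimators. *Ann. Stat.* **2000**, *28*, 1356–1378.
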